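# A NOZZLE ON A CURVED PATH: IDENTIFICATION OF A THREE-DIMENSIONAL REACTION-DIFFUSION SYSTEM FROM ITS REDUCED COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the boundary control problem of Griesse and Volkwein for the reaction $A+B\to C$. The control is the scalar intensity of a nozzle that sprays $B$ onto a planar part of the boundary of a Lipschitz domain. The nozzle has a known smooth, positive, radially decreasing profile and a known smooth path. We assume that the path has nonzero curvature at one instant at which it lies in the control boundary. The initial concentrations are bounded and nonnegative, and $A$ is present. We prove that the reduced cost then determines the domain, the control boundary, the diffusion and rate constants, both initial concentrations and the terminal weights, up to the unit in which $A$ is measured. Small variations of the control near that instant suffice. The target states that enter the cost are also determined if the two diffusion constants differ; otherwise their weighted sum is. Examples show that this exception is real and that uniqueness fails for straight paths.

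## 1. Introduction

This paper treats an inverse problem for the control system analyzed by Griesse and Volkwein [GV03]. Two substances diffuse in a three-dimensional vessel and react according to the law of mass action. One of them enters through a nozzle that circles over the lid. The control $u(t)$ is the intensity of the spray, and the cost compares the terminal concentrations with two target states.

After elimination of the state, all that remains is one real number for each scalar function $u$. We ask how much of the three-dimensional problem can be recovered from this reduced cost. Under the assumptions in the abstract, the answer is the whole state system and, with one exception for equal diffusion constants, the whole terminal cost (Theorem 2.3). No genericity is assumed, and the unknown initial state need not be close to an equilibrium. As a consequence, the stationary controls, given for all nominal controls, determine the same data (Corollary 2.4).

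Nonlinear interactions became a tool for inverse problems with [KLU18, FO20, LLLS21]. Unknown boundaries are recovered in [LLLS21], and initial data of semilinear parabolic equations in [LLLZ22]. Closest to our question are [Tzo21] and [ST23], where wave and elliptic equations are observed at a single point or against a fixed measure. In these results the inputs range over functions of the space variables. The preprint [Dru26] recovers a domain from its eigenvalues together with the interaction coefficients of all its modes. Here the input is one function of time, the output is one number, and the functional producing that number is itself unknown. Inverse optimal control of partial differential equations has been studied as a bilevel problem for finitely many parameters; see, e.g., [HW19].

Our proof shows that high derivatives of the cost simulate artificial reactions on the lid. These are at first radially symmetric about the nozzle, and the curvature of the path removes the symmetry. Enlarging a set of inputs by fast oscillations is the saturation method of geometric control [JuK85, AS05]. Comparing two systems through their input-output maps belongs to realization theory [Sus77]. We also use oscillating boundary data in the manner of [KV84], and an insulation argument familiar from thermal imaging [BC97]. The step specific to this system is to extract a nonlinear boundary reaction from the third term of a boundary layer expansion.

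Section 2 states the problem and the results. The artificial reactions are constructed in Section 3 and used in Section 4 to identify the data. Section 5 contains examples, and Section 6 concluding remarks. Technical proofs are collected in the appendices.

## 2. The problem formulation

In this section we specify the known and the unknown data and state the main theorem.

### 2.1. Preliminaries

We write $x=(x',x_3)$, identify $\{x_3=0\}$ with $\mathbb R^2$, and denote the Laplacian in $x'$ by $\Delta'$.

A *reactor* consists of a bounded connected Lipschitz domain $\Omega\subset\mathbb R^3$ and a nonempty set $\Gamma_c\subset\partial\Omega\cap\mathbb R^2$. We require that $\Gamma_c$ is the interior of its closure in $\mathbb R^2$, and that $\Omega$ coincides with $\{x_3>0\}$ near each point of $\Gamma_c$. Let $\sigma$ be the area measure on $\Gamma_c$. A Neumann flux $b$ on $\Gamma_c$ is written as a source $b\sigma$. The flux through the rest of $\partial\Omega$ is always zero.

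Four known results will be used.

**(F1)** The Neumann heat semigroup $P_t$ is analytic on $C(\bar\Omega)$. Its kernel is continuous and positive on $\bar\Omega\times\bar\Omega$ and has a Gaussian upper bound [BH91, Ouh05]. Hence, for bounded $t>0$,
$$\|P_t(b\sigma)\|_\infty\le Ct^{-1/2}\|b\|_\infty. \tag{2.1}$$

**(F2)** Bounded solutions of $\partial_tw_i-d_i\Delta w_i=f_i(w)$, with polynomials $f_i$, are smooth in the interior and analytic in $x$, locally uniformly in $t$. The same holds for linear systems of this form whose coefficients have these properties [Fri58]. By even reflection, this regularity extends to the parts of $\Gamma_c$ where the flux vanishes.

**(F3)** If a solution of a linear system of this form, with bounded coefficients and zero flux, vanishes at one time, then it vanishes at all earlier times [BT73].

**(F4)** Let $f\in H^1(\Omega)$ have bounded Laplacian and Neumann data in $L^2(\partial\Omega)$. Then the nontangential maximal function of $\nabla f$ belongs to $L^2(\partial\Omega)$, and the Neumann data are attained nontangentially almost everywhere. For harmonic functions see [JK81, Mit97]. The general case follows by subtracting a Newtonian potential.

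### 2.2. The state equations

The time $T>0$ and the shape function
$$\alpha(t,x')=\alpha_0(r^2),\qquad r=|x'-p(t)|,$$
are known. Here $p\in C^\infty([0,T];\mathbb R^2)$ and $\alpha_0\in C^\infty([0,\infty))$, with $\alpha_0>0$ and $\alpha_0'<0$. The concentrations $c=(c_1,c_2)$ solve
$$\partial_tc_1-d_1\Delta c_1+kc_1c_2=0,\qquad c_1(0)=c_{10},\tag{2.2a}$$
$$\partial_tc_2-d_2\Delta c_2+kc_1c_2=u\alpha\sigma,\qquad c_2(0)=c_{20}.\tag{2.2b}$$
The terminal cost is
$$\Phi(u)=\sum_{i=1}^2\frac{\beta_i}2\int_\Omega(c_i(T)-c_{iT})^2\,dx .$$
The model in [GV03] has two rate constants. A change of the unit of $A$ makes them equal without changing the cost, and we have fixed the unit in this way.

**Definition 2.1.** A *data set* consists of

- a reactor $(\Omega,\Gamma_c)$ and constants $d_1,d_2,k>0$;
- nonnegative functions $c_{10},c_{20}\in L^\infty(\Omega)$ with $c_{10}\ne0$;
- weights $\beta_1,\beta_2\ge0$ with $\beta_1+\beta_2>0$, and targets $c_{1T},c_{2T}\in L^2(\Omega)$.

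The next result is proved in Appendix A.

**Proposition 2.2.** *Let $0\le u\in L^\infty(0,T)$.*

a) *System (2.2) has a unique bounded solution. It is continuous on $(0,T]\times\bar\Omega$, where $c_1>0$ and $c_2\ge0$. It depends analytically on the control in an $L^\infty$-neighborhood of $u$.*

b) *Let $v\ge0$ be bounded, nonzero and compactly supported in $(0,T)$, and let $a_1,a_2\in\mathbb R$. If $a_1c_1(T)+a_2c_2(T)$ is the same for all controls $u+Mv$, $M\ge0$, then $a_1=a_2=0$.*

### 2.3. The inverse problem

A tilde marks the objects belonging to a second data set.

**Theorem 2.3.** *Consider two data sets. Suppose that, for some $t_*\in(0,T)$,*
$$p(t_*)\in\Gamma_c\cap\tilde\Gamma_c,\qquad p'(t_*),\ p''(t_*)\ \text{are linearly independent}.\tag{2.3}$$
*Let $0\le\bar u\in L^\infty(0,T)$ and $\delta>0$, and let $I\subset(0,T)$ be an open interval containing $t_*$. Assume that $\Phi-\tilde\Phi$ is constant on*
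$$\{\bar u+v:\ 0\le v\le\delta,\ v=0\text{ outside }I\}.$$
*Then, for $i=1,2$,*
$$\Omega=\tilde\Omega,\quad\Gamma_c=\tilde\Gamma_c,\quad d_i=\tilde d_i,\quad k=\tilde k,\quad c_{i0}=\tilde c_{i0},\quad\beta_i=\tilde\beta_i,$$
*and*
$$\beta_1c_{1T}+\beta_2c_{2T}=\beta_1\tilde c_{1T}+\beta_2\tilde c_{2T}.$$
*If $d_1\ne d_2$, then $\beta_ic_{iT}=\beta_i\tilde c_{iT}$ for each $i$.*

Thus every target with positive weight is determined, unless $d_1=d_2$ and both weights are positive.

The optimal control problem of [GV03] reads
$$(\mathbf P)\qquad\min\ \Phi(u)+\frac\gamma2\|u-u_d\|_{L^2(0,T)}^2\quad\text{s.t.}\quad u_a\le u\le u_b,\quad\int_0^Tu\,dt\le u_c .$$
We fix $\gamma>0$, $u_c>0$ and bounded functions $0\le u_a\le u_b$. An admissible control is called *stationary* if it satisfies the first-order variational inequality.

**Corollary 2.4.** *Assume (2.3), and let the admissible set have an interior point in $L^\infty(0,T)$. If the two problems $(\mathbf P)$ have the same stationary controls for every $u_d\in L^2(0,T)$, then the conclusions of Theorem 2.3 hold.*

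*Proof.* The derivative of $\Phi$ is represented by $\nabla\Phi(u)=\int_{\Gamma_c}\alpha\lambda_2\,dx'\in L^2(0,T)$, with the adjoint state from (3.3) below. An interior control $u$ is stationary exactly when $u_d=u+\nabla\Phi(u)/\gamma$. Hence $\nabla\Phi=\nabla\tilde\Phi$ on a ball, and Theorem 2.3 applies. □

## 3. Artificial reactions on the boundary

Our aim in this section is to derive from the hypothesis of Theorem 2.3 identities for many more inputs than the nozzle provides.

Shrink $I$ and choose $r_0>0$ so that $\bar I\subset(0,T)$ and, for $t\in\bar I$, the vectors $p'(t),p''(t)$ are independent and the disc $\{r\le r_0\}$ lies in $\Gamma_c\cap\tilde\Gamma_c$. Put
$$U=\{(t,x'):t\in I,\ 0<r<r_0\}.$$
A function on $U$ is *radial* if it depends only on $(t,r)$.

The nonnegative controls in $\bar u+L^\infty(I)$ form a convex set. By analyticity, $\Phi-\tilde\Phi$ is constant near this set in that affine space. We may therefore assume that $\bar u=0$ on $I$. The solution for $\bar u$ is called the *base solution*.

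### 3.1. Wall laws

A *wall law* $h(t,x',c)$ is a polynomial in $c$ with complex coefficients in $C^\infty(\bar I\times\mathbb R^2)$. An *input* $X=(v,h)$ consists of $v\in C^\infty(\bar I)$ and a wall law. It acts only during $I$, through
$$\partial_tc_i-d_i\Delta c_i+kc_1c_2=\sqrt{d_1}\,h(t,x',c)\sigma+\delta_{i2}(\bar u+v)\alpha\sigma,\qquad i=1,2.\tag{3.1}$$
We abbreviate $(0,h)$ by $h$ and put $N=(1,0)$.

A *background* is a finite sum $\sum_jz_j\chi_jX_j$ with inputs $X_j$, time profiles $\chi_j\in L^\infty(I)$ and small $z_j\in\mathbb C$. As in Appendix A, the solution of (3.1) and its terminal cost, again denoted by $\Phi$, are holomorphic in $z$. The following lemma is proved in Appendix B.1.

**Lemma 3.1.** *For inputs $X_1,\dots,X_n$ there is $K\in L^1(I^n)$ such that*
$$D^n\Phi(0)[\chi_1X_1,\dots,\chi_nX_n]=\int_{I^n}K(s)\,\chi_1(s_1)\cdots\chi_n(s_n)\,ds .$$
*This quantity is continuous under uniform convergence of the wall laws and their $c$-derivatives of order less than $n$, evaluated along the base solution.*

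**Definition 3.2.** A set of pairs of inputs is *matched* if
$$D^n\Phi(0)[\chi_1X_1,\dots,\chi_nX_n]=D^n\tilde\Phi(0)[\chi_1\tilde X_1,\dots,\chi_n\tilde X_n]\tag{3.2}$$
for all $n\ge1$, all its members $(X_j,\tilde X_j)$ and all $\chi_j\in L^\infty(I)$.

By hypothesis, $\{(N,N)\}$ is matched. Using Zorn's lemma, fix a maximal matched set $\mathcal X$ containing it. Then $\mathcal X$ is a vector space. It is closed under multiplication by smooth functions of $t$, and under the limits of Lemma 3.1 taken for all $n$.

A compact interval $W\subset I$ is *quiet* for a background if all its profiles vanish near $W$. Let $\lambda(t)$ be the derivative of the cost with respect to the state at time $t$. Near a quiet interval it is continuous and solves, with zero flux,
$$-\partial_t\lambda_1=d_1\Delta\lambda_1-kc_2\Lambda,\qquad-\partial_t\lambda_2=d_2\Delta\lambda_2-kc_1\Lambda,\qquad\Lambda=\lambda_1+\lambda_2.\tag{3.3}$$
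If the wall laws of the background do not depend on $c$, this holds on all of $(0,T)$, with $\lambda_i(T)=\beta_i(c_i(T)-c_{iT})$. We write
$$\langle Q\rangle=\sqrt{d_1}\int_I\int_{\Gamma_c}\Lambda Q\,dx'dt .$$
For a wall law supported in $W$, the first derivative at the background is $D\Phi[h]=\langle h\rangle$, where $h$ is evaluated along $c$.

**Lemma 3.3.** *Let $(h,\tilde h)$ be a pair of wall laws. Assume that for every compact interval $W\subset I$ and every real $\chi\in C_c^\infty(\operatorname{int}W)$ there is a sequence of finite linear combinations of pairs*
$$\big(D^2\Phi[X,X'],\,D^2\tilde\Phi[\tilde X,\tilde X']\big),\qquad(X,\tilde X),(X',\tilde X')\in\mathcal X,$$
*converging to $(D\Phi[\chi^2h],D\tilde\Phi[\chi^2\tilde h])$. The convergence is required, boundedly in $z$, at all backgrounds for which $W$ is quiet. Then $(h,\tilde h)\in\mathcal X$.*

*Proof.* We prove (3.2) for $\mathcal X\cup\{(h,\tilde h)\}$ by induction on the number of occurrences of the new pair. By Lemma 3.1 the diagonals of $I^n$ are negligible. It therefore suffices to consider squares of smooth profiles supported in disjoint intervals.

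Single out one occurrence and put all other inputs into the background. Apply $\partial_{z_1}\cdots\partial_{z_{n-1}}$ at $z=0$ to the approximating sequence. Its two components then agree by the induction hypothesis, and Cauchy's formula allows us to pass to the limit. Maximality of $\mathcal X$ gives the claim. □

Each coefficient of an asymptotic expansion in $\varepsilon$ is a limit of linear combinations of the values at $\varepsilon,2\varepsilon,3\varepsilon,\dots$. Thus Lemma 3.3 applies to such coefficients and to their linear combinations.

### 3.2. Oscillating inputs

Fix a background and a quiet interval $W$. Let $X=(v,h)$ and $X'=(v',h')$ be supported in $\operatorname{int}W$, with $h,h'$ independent of $c_2$. We write $\partial h=\partial h/\partial c_1$. The linear response $y$ to $X$ starts from zero and solves
$$\partial_ty_i-d_i\Delta y_i+k(c_2y_1+c_1y_2)=(\sqrt{d_1}\,h+\delta_{i2}v\alpha)\sigma\quad\text{on }W.\tag{3.4}$$
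Let $y'$ be the response to $X'$. Differentiating (3.1) twice and testing with $\lambda$, we obtain
$$D^2\Phi[X,X']=-k\int_W\int_\Omega\Lambda(y_1y_2'+y_1'y_2)\,dx\,dt+\langle y_1\,\partial h'+y_1'\,\partial h\rangle+\mathcal R .\tag{3.5}$$
Here $\mathcal R$ is a bounded bilinear form of the values of $y,y'$ in $C(\bar\Omega)^2$ at the right endpoint of $W$.

For the inputs below, $\mathcal R=O(\varepsilon^\infty)$, that is, $O(\varepsilon^m)$ for every $m$. All bounds are uniform for small $z$. The next two lemmas are proved in Appendices B.2 and B.3.

**Lemma 3.4.** *Let $\omega=\pm\varepsilon^{-2}$ and $\chi\in C_c^\infty(\operatorname{int}W)$. As $\varepsilon\to0$, boundedly in $z$,*
$$\varepsilon^{-5}D^2\Phi[\chi e^{i\omega t}N,\chi e^{-i\omega t}N]\to C_*\langle\chi^2\alpha^2c_1\rangle,\tag{3.6}$$
$$\varepsilon^{-1}D^2\Phi[\chi e^{i\omega t}h,\chi e^{-i\omega t}h']\to\big\langle\chi^2(e^{\mp i\pi/4}h\,\partial h'+e^{\pm i\pi/4}h'\,\partial h)\big\rangle .\tag{3.7}$$
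*Here $C_*=k^2C_0(d_1,d_2)$ with $C_0>0$.*

The two signs in (3.7) give independent combinations. Hence Lemma 3.3 yields a product rule for laws independent of $c_2$:
$$(h,\tilde h),(h',\tilde h')\in\mathcal X\quad\Longrightarrow\quad(h\,\partial h',\tilde h\,\partial\tilde h')\in\mathcal X .\tag{3.8}$$
Put $\varrho=\tilde C_*/C_*$. By (3.6), the pair $(\alpha^2c_1,\varrho\alpha^2c_1)$ belongs to $\mathcal X$. The product rule gives
$$\big(G(\alpha^2)c_1,\ G(\varrho\alpha^2)c_1\big)\in\mathcal X\tag{3.9}$$
for polynomials with $G(0)=0$. Since $\alpha$ is bounded away from zero on both control boundaries, approximation extends (3.9) to all $G\in C^\infty(0,\infty)$.

For $(\nu,\xi)\in\mathbb R^2\setminus\{0\}$ we set
$$\psi=\frac{\nu t}{\varepsilon^2}+\frac{\xi r}\varepsilon,\qquad Z=\frac{x_3}\varepsilon,\qquad\kappa_j=\Big(\xi^2+\frac{i\nu}{d_j}\Big)^{1/2},\quad\operatorname{Re}\kappa_j>0.$$
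On $U$ we define the operators
$$E=i\Big(\frac{\partial_tr}{d_1}-2\nabla'r\cdot\nabla'-\Delta'r\Big),\qquad H=\frac{\partial_t+kc_2}{d_1}-\Delta' .$$

**Lemma 3.5.** *Let $h$ have coefficients in $C_c^\infty(U)$ with time support in $\operatorname{int}W$, and put $A=h(t,x',c_1)$. In a fixed thin layer over the support of the coefficients, the response to $e^{i\psi}h$ satisfies*
$$e^{-i\psi}y_j=\frac{\varepsilon\sqrt{d_1}}{d_j\kappa_j}Ae^{-\kappa_jZ}+O(\varepsilon^2e^{-\mu Z})+O(\varepsilon^\infty)\tag{3.10}$$
*for some $\mu>0$. Elsewhere it is $O(\varepsilon^\infty)$. On $\Gamma_c$,*
$$\sqrt{d_1}\,e^{-i\psi}y_1=\Big\{\frac\varepsilon{\kappa_1}-\frac{\varepsilon^2\xi E}{2\kappa_1^3}-\varepsilon^3\Big[\frac H{2\kappa_1^3}-\frac{3\xi^2E^2}{8\kappa_1^5}+\frac{kc_1}{d_2\kappa_1\kappa_2(\kappa_1+\kappa_2)}\Big]\Big\}A+O(\varepsilon^4).\tag{3.11}$$

We insert these expansions into (3.5) for the inputs $e^{i\psi}gc_1$ and $e^{-i\psi}gc_1$, with $\xi=1$. Reversing the phase replaces $\kappa_j$ by $\bar\kappa_j$. The coefficient of $\varepsilon$ in $D^2\Phi$ is
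$$2d_1^{-1/2}\operatorname{Re}\kappa_1^{-1}\,\langle g^2c_1\rangle .\tag{3.12}$$
The coefficient of $\varepsilon^3$ is $-d_1^{-1/2}$ times
$$\operatorname{Re}\kappa_1^{-3}\,\langle gH(gc_1)\rangle-\tfrac34\operatorname{Re}\kappa_1^{-5}\,\langle gE^2(gc_1)\rangle+\frac{2k}{d_2}\,b(\nu)\,\langle g^2c_1^2\rangle,\tag{3.13}$$
where
$$b(\nu)=\operatorname{Re}\Big[\frac1{\kappa_1\kappa_2(\kappa_1+\kappa_2)}+\frac1{\kappa_1\bar\kappa_2(\kappa_1+\bar\kappa_2)}\Big].$$
The first summand of $b$ comes from (3.11), and the second from the volume integral in (3.5). The three brackets in (3.13) do not depend on $\nu$. The next lemma lets us isolate the last one.

**Lemma 3.6.** *For $\xi=1$, the functions $\operatorname{Re}\kappa_1^{-3}$, $\operatorname{Re}\kappa_1^{-5}$ and $b$ of $\nu\in\mathbb R$ are linearly independent. They remain so after adding the function $\tilde b$ formed with the same $d_1$ and with $\tilde d_2\ne d_2$.*

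*Proof.* Put $\zeta=i\nu/d_1$, $q=d_1/d_2$ and $m_n=\binom{-1/2}{n}$. For $\kappa=(1+s\zeta)^{1/2}$ and small $\zeta$,
$$\frac1{\kappa_1\kappa(\kappa_1+\kappa)}=\frac{\kappa_1^{-1}-\kappa^{-1}}{(s-1)\zeta}=-\sum_{n\ge1}m_n(1+s+\dots+s^{n-1})\zeta^{n-1},$$
with the case $s=1$ obtained by continuity. We add the cases $s=\pm q$. Taking real parts retains the even powers of $\zeta$. After division by $-2m_{2j+1}\neq0$, the coefficients of $\zeta^{2j}$ in the three functions are
$$2j+1,\qquad\tfrac13(2j+1)(4j+3),\qquad1+q^2+\dots+q^{2j}.$$
For $q\ne1$ the third sequence contains the exponential $q^{2j}$. Distinct such exponentials are independent modulo polynomials in $j$. For $q=1$ the third sequence is the polynomial $j+1$, which is not divisible by $2j+1$. Both assertions follow. □

### 3.3. Removing the radial symmetry

The curvature of the path enters in the next proposition. The case $\theta=0$ will serve to identify the constants.

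**Proposition 3.7.** *Let $\theta\in\{0,1\}$. If $\theta=1$, assume that both data sets have the same $d_1,d_2,k$. Suppose that, for $m=1$ or for $m=2$, we have $(gc_1^m,\theta gc_1^m)\in\mathcal X$ for all radial $g\in C_c^\infty(U)$. Then $(h,\theta h)\in\mathcal X$ for*
$$h=gf(c_1)\quad\text{and}\quad h=gc_2,$$
*where $g\in C_c^\infty(U)$ and the polynomial $f$ are arbitrary.*

*Proof.* Call $h$ *available* if $(h,\theta h)\in\mathcal X$. For such pairs, the expansions for the second data set either have the same form as those for the first or vanish identically.

*Step 1: the quadratic law.* Let $m=1$ and let $g$ be radial. Then $e^{\pm i\psi}\chi gc_1$ are available. By Lemma 3.6, a linear combination of (3.13) over finitely many $\nu$, with $\chi g$ in place of $g$, equals $\langle\chi^2g^2c_1^2\rangle$. Thus $g^2c_1^2$ is available by Lemma 3.3. Polarizing with a radial cutoff equal to one on $\operatorname{supp}g$ gives $gc_1^2$. We may therefore assume $m=2$.

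*Step 2: all polynomials.* By (3.8), $gc_1^n$ is available for radial $g$ and all $n\ge2$. On $\bar I$, the first components of both base solutions take values in a compact interval $J\subset(0,\infty)$. Every polynomial is a limit in $C^\infty(J)$ of polynomials divisible by $c_1^2$. Hence
$$\mathcal G=\{g\in C_c^\infty(U):gf(c_1)\text{ is available for every polynomial }f\}$$
contains all radial functions in $C_c^\infty(U)$. By (3.8), $\mathcal G$ is an algebra.

*Step 3: differentiation in time.* Let $g,g'\in\mathcal G$ and $(\nu,\xi)=(1,0)$. Use the inputs $e^{i\psi}\chi_0g$ and $e^{-i\psi}\chi^2g'c_1$, where $\chi_0\in C_c^\infty(\operatorname{int}W)$ equals one near $\operatorname{supp}\chi$. By (3.5) and Lemma 3.5, the coefficient of $\varepsilon^3$ is a nonzero multiple of $\langle\chi^2g'Hg\rangle$ plus a multiple of $\langle\chi^2gg'c_1\rangle$. Consequently,
$$g'\,(\partial_tg-d_1\Delta'g+kc_2g)$$
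is available. Choosing $g$ radial and equal to one near $\operatorname{supp}g'$ shows that $g'c_2$ is available. We may now subtract $kgg'c_2$ and apply (3.8), which gives
$$g'(\partial_t-d_1\Delta')g\in\mathcal G\qquad\text{for all }g,g'\in\mathcal G .\tag{3.14}$$

*Step 4: coordinates.* Put $\ell_1=(x'-p)\cdot p'$ and $\ell_2=(x'-p)\cdot p''$. Then
$$(\partial_t-d_1\Delta')r^2=-2\ell_1-4d_1,\qquad(\partial_t-d_1\Delta')\ell_1=\ell_2-|p'|^2 .$$
Two applications of (3.14), with nested radial cutoffs, show that $g\ell_1,g\ell_2\in\mathcal G$ for every radial $g$. Since $p'$ and $p''$ are independent, $gx_1,gx_2\in\mathcal G$. Hence $\mathcal G$ contains the product of any radial cutoff with any polynomial in $(t,x')$. Uniform approximation gives $\mathcal G=C_c^\infty(U)$. □

## 4. Identification of the data

This section contains the proof of Theorem 2.3. We call a background *simple* if it is built from $N$ and from wall laws $g\in C_c^\infty(U)$ that do not depend on $c$.

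### 4.1. Costs that do not detect the wall

Consider one state system and the functional
$$\Psi=\sum_{i=1}^2\int_\Omega\Big(\frac{a_i}2c_i(T)^2-e_ic_i(T)\Big)dx,\qquad a_i\in\mathbb R,\quad e_i\in L^2(\Omega).$$
Formula (3.5) holds for $\Psi$, with the adjoint state determined by $\lambda_i(T)=a_ic_i(T)-e_i$.

**Lemma 4.1.** *Suppose that $D\Psi[g]=0$ for all $g\in C_c^\infty(U)$ at all simple backgrounds. Then $a_1=a_2=0$ and $e_1+e_2=0$. If $d_1\ne d_2$, then $e_2$ is constant.*

*Proof.* Fix $0\le v\in C_c^\infty(I)$, $v\ne0$, and a quiet interval $W$ for the background $MvN$, where $M\ge0$ is small. The hypothesis implies $D^2\Psi[e^{ir/\varepsilon}g,e^{-ir/\varepsilon}g]=0$.

Suppose that $\Lambda=x_3^l\Lambda_l(t,x')+O(x_3^{l+1})$ over the part of $U$ with $t\in\operatorname{int}W$, for some $l\geq0$. Let $g$ be supported in that part. The boundary terms in (3.5) are absent. From (3.10) with $(\nu,\xi)=(0,1)$ we obtain
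$$0=-\frac{k\,l!}{2^ld_2}\,\varepsilon^{3+l}\iint g^2\Lambda_l\,dx'dt+O(\varepsilon^{4+l}).$$
Hence $\Lambda_l=0$. By induction $\Lambda$ vanishes there to infinite order, and (F2) gives $\Lambda=0$ on $W\times\Omega$.

If $d_1=d_2$, then $\Lambda$ solves a closed scalar equation. Applying (F3) in reversed time gives $\Lambda(T)=0$.

If $d_1\ne d_2$, then $\lambda_2=-\lambda_1$ solves two different backward heat equations on $W$. Thus $\Delta\lambda_2=0$, and $\lambda=(-\zeta,\zeta)$ with a constant $\zeta$. This constant pair solves (3.3) for all times, so (F3) gives $\lambda(T)=(-\zeta,\zeta)$.

In both cases $a_1c_1(T)+a_2c_2(T)=e_1+e_2$ for small $M$, and by analyticity for all $M\ge0$. Proposition 2.2 b) gives $a_1=a_2=0$, and the other assertions follow. □

Since $\beta_1+\beta_2>0$, the cost $\Phi$ does not satisfy the hypothesis of Lemma 4.1. In particular, *the assumption of Proposition 3.7 cannot hold with $\theta=0$*.

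### 4.2. The constants

After exchanging the data sets if necessary, we have $\varrho\le1$. Suppose that $\varrho<1$. Decrease $r_0$ until $\alpha_0(r_0^2)^2>\varrho\,\alpha_0(0)^2$. In (3.9), take functions $G$ that vanish on $(0,\varrho\,\alpha_0(0)^2]$. Since $\alpha_0'<0$, multiplication by functions of $t$ and approximation give $(gc_1,0)\in\mathcal X$ for all radial $g\in C_c^\infty(U)$. This has just been excluded. Hence $\varrho=1$, and (3.9) yields
$$(gc_1,gc_1)\in\mathcal X\qquad\text{for all radial }g\in C_c^\infty(U).\tag{4.1}$$

By (3.12) with $\nu=0$, the pair $(d_1^{-1/2}g^2c_1,\tilde d_1^{-1/2}g^2c_1)$ also belongs to $\mathcal X$. If $d_1\ne\tilde d_1$, we combine it with (4.1) and polarize, and again obtain $(gc_1,0)\in\mathcal X$. Thus $d_1=\tilde d_1$.

If $d_2\ne\tilde d_2$, Lemma 3.6 provides a finite combination of evaluations in $\nu$ that annihilates $\operatorname{Re}\kappa_1^{-3}$, $\operatorname{Re}\kappa_1^{-5}$ and $\tilde b$, but not $b$. Applying it to (3.13) for both data sets gives $(gc_1^2,0)\in\mathcal X$ for all radial $g$. This is excluded as well, so $d_2=\tilde d_2$.

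Finally, $C_*=\tilde C_*$ gives $k=\tilde k$.

### 4.3. The domain

Proposition 3.7 now applies with $\theta=1$. Summing Taylor series in $z$, we find that $D\Phi$ and $D\tilde\Phi$ agree on $g$, $gc_1$ and $gc_2$ at every simple background. Since $g$ is arbitrary,
$$\Lambda=\tilde\Lambda,\qquad\Lambda\,(c_i-\tilde c_i)=0\qquad\text{on }U,\quad i=1,2 .$$
By Lemma 4.1, for some simple background $\Lambda$ has no zero on a set $W\times D\subset U$, where $W$ is a compact interval and $D$ is a disc. At each point of this set, both factors are holomorphic in $z$, also when further inputs are added to the background. Therefore
$$c=\tilde c\quad\text{on }W\times D\quad\text{for every simple background}.\tag{4.2}$$

Let $\Omega_0$ be the component of $\Omega\cap\tilde\Omega$ adjacent to $D$. It need not be a Lipschitz domain, so the following identity requires a proof, which is given in Appendix C.

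**Lemma 4.2.** *Let $f\in H^1(\Omega)$ and $\tilde f\in H^1(\tilde\Omega)$ be real and bounded, with bounded Laplacians. Suppose that they have the same Neumann data, belonging to $C_c^\infty(D)$, and that $f=\tilde f$ in $\Omega_0$. Then*
$$\int_{\Omega\setminus\Omega_0}\big(|\nabla f|^2+f\Delta f\big)\,dx=0 .$$

Choose a disc $D'\Subset D$ and a real $g\in C_c^\infty(\operatorname{int}W\times D')$, $g\ne0$. Let $y,\tilde y$ be the linear responses to $g$ at the base solutions. By (4.2), $(c,y)$ and $(\tilde c,\tilde y)$ have equal traces and zero flux on $W\times(D\setminus\bar D')$. The equations determine all further derivatives there. By (F2), the two solutions agree on $W\times\Omega_0$.

The base solutions are smooth on $I$ with values in the continuous functions, by (F1). Differentiating (3.4) in time then shows that $\partial_ty$, and hence $\Delta y$, is bounded. The same holds for $\tilde y$. Lemma 4.2, applied to each component, gives
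$$\frac d{dt}\int_{\Omega\setminus\Omega_0}|y|^2\,dx\le C\int_{\Omega\setminus\Omega_0}|y|^2\,dx\qquad\text{on }W.$$
Since $y$ starts from zero, it vanishes almost everywhere on $\Omega\setminus\Omega_0$.

At a time when $g(t,\cdot)\ne0$, the function $y(t)$ is analytic in $\Omega$ and not identically zero. Thus $\Omega\setminus\Omega_0$ is a null set. By symmetry, so is $\tilde\Omega\setminus\Omega_0$. Each domain is the interior of its closure, and hence $\Omega=\tilde\Omega$.

### 4.4. The remaining data

Let $v\ge0$ be small and supported in $W$, and let $t_1\in\operatorname{int}W$. Switch $v$ off at $t_1$. For later times in $W$, (4.2) and (F2) give $c=\tilde c$ throughout $\Omega$. By continuity this holds at $t_1$, where the state is unaffected by the switch.

Hence $c=\tilde c$ on $W\times\Omega$ for the control $\bar u+v$. Equation (2.2b) gives $v\alpha\sigma=v\alpha\tilde\sigma$, so $\Gamma_c=\tilde\Gamma_c$.

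The difference of the base solutions now solves a linear system with bounded coefficients and zero flux. It vanishes on $W$, and (F3) gives $c_{i0}=\tilde c_{i0}$.

The two state systems are therefore identical. Up to a constant, $\Phi-\tilde\Phi$ is a functional $\Psi$ as in Lemma 4.1, with
$$a_i=\beta_i-\tilde\beta_i,\qquad e_i=\beta_ic_{iT}-\tilde\beta_i\tilde c_{iT}.$$
It satisfies the hypothesis of that lemma because $(g,g)\in\mathcal X$. We conclude that $\beta_i=\tilde\beta_i$ and $e_1+e_2=0$.

If $d_1\ne d_2$, then $e_2$ is constant, and integration of (2.2) gives
$$\Psi=-e_2\int_\Omega(c_2-c_1)(T)\,dx=\text{const}-e_2\int_0^T\int_{\Gamma_c}u\alpha\,dx'dt .$$
As $\Psi$ does not change when $u$ is varied on $I$, we have $e_2=0$. This completes the proof of Theorem 2.3. □

## 5. Examples

We apply the result to the test problem of [GV03] and then show that two of its restrictions are necessary.

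### 5.1. Example 1

In [GV03, Section 5], the reactor is an annular cylinder and
$$\alpha_0(s)=e^{-5s},\qquad p(t)=0.7\,(\cos2\pi t,\sin2\pi t).$$
Let $x_3$ denote the depth below the upper annulus. The path is curved and lies in $\Gamma_c$ at all times. The control $u\equiv3$ is interior for the constraints $1\le u\le5$ and $\int_0^1u\,dt\le3.5$.

Suppose that another data set, whose control boundary meets the path, has the same stationary controls for all $u_d$. By Corollary 2.4 it coincides with the data of that example, apart from the target $c_{2T}$, which has weight zero.

### 5.2. Example 2

Suppose that the path lies in a line. Reflect a data set in the vertical plane through this line. Since $\alpha$ is invariant, the cost does not change, and uniqueness fails for every asymmetric reactor.

A real-analytic path that does not lie in a line has $p',p''$ independent at some time. Among real-analytic paths that stay in the control boundary, the state system is therefore always identifiable exactly when the path is not straight.

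### 5.3. Example 3

Let $d_1=d_2$ and $\beta_1\beta_2>0$, and keep the nozzle and the annulus of Example 1. Choose a radial Neumann eigenfunction $\varphi(x')$ of the annulus with eigenvalue $\mu>0$. Give the cylinder the height $\pi/\sqrt\mu$.

Some nonzero combination $\phi$ of $\varphi$ and $\cos(\sqrt\mu\,x_3)$ satisfies $\int_{\Gamma_c}\alpha(0)\phi\,dx'=0$. By rotational symmetry the same holds at all times. Since $c_2-c_1$ solves the heat equation and $\phi$ is a Neumann eigenfunction, $\int_\Omega(c_2-c_1)(T)\phi\,dx$ does not depend on $u$.

Replacing the targets by $c_{1T}+\phi/\beta_1$ and $c_{2T}-\phi/\beta_2$ thus changes $\Phi$ only by a constant. The condition $d_1\ne d_2$ in the last assertion of Theorem 2.3 cannot be omitted.

## 6. Conclusion

For the data sets of Definition 2.1 and a known nozzle satisfying (2.3), the reduced cost determines the state system and the terminal weights. It also determines the targets that enter the cost, with the exception shown in Example 3. The proof uses derivatives of the cost of all orders, and it gives neither a stability estimate nor a practical reconstruction method. We have not decided whether the symmetries of the nozzle account for all non-uniqueness of the state system when the path is straight.

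## Appendix A. Proof of Proposition 2.2

Duhamel's formula turns (2.2), and likewise (3.1), into a polynomial equation in the space of bounded continuous functions on $(0,T]\times\bar\Omega$. By (2.1), its linearization is the identity minus a Volterra operator with kernel of norm $O((t-s)^{-1/2})$, and is therefore invertible. The contraction principle gives local existence and uniqueness. The implicit function theorem gives analytic dependence near every solution on $[0,T]$.

For $u\ge0$, each $c_i$ solves a linear scalar equation with bounded potential and nonnegative data. Hence $c_i\ge0$. It follows that $c_i$ is bounded by the solution without reaction, which gives global existence. Moreover,
$$0<e^{-k\|c_2\|_\infty t}P_{d_1t}c_{10}\le c_1(t)\le\|c_{10}\|_\infty .$$

For the control $u+Mv$ we have
$$c_2(t)\ge Me^{-k\|c_{10}\|_\infty T}\int_0^tP_{d_2(t-s)}\big(v(s)\alpha(s)\sigma\big)\,ds .$$
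The right-hand side is at least a positive constant times $M$ for $t$ near $T$. Thus $c_2(T)\to\infty$ and $c_1(T)\to0$ uniformly as $M\to\infty$. This forces $a_2=0$. Since $c_1(T)>0$ for $M=0$, also $a_1=0$. □

## Appendix B. Proofs for Section 3

### B.1. Proof of Lemma 3.1

For nonempty $S\subset\{1,\dots,n\}$, let $y_S$ be the mixed derivative of the state with respect to $z_j$, $j\in S$, at zero. It solves the system linearized at the base solution.

If $S=\{j\}$, the source is $\chi_j$ times a bounded flux. Otherwise the sources are of two kinds. The volume sources are products of two components $y_{S_1},y_{S_2}$, where $S_1,S_2$ partition $S$. The boundary sources are
$$\sqrt{d_1}\,\chi_j\,D_c^mh_j[y_{S_1},\dots,y_{S_m}]\,\sigma,$$
where $S_1,\dots,S_m$ partition $S\setminus\{j\}$.

By (2.1) and Gronwall's inequality, the response at time $t$ to a bounded source of either kind at time $s$ is $O((t-s)^{-1/2})$ in $C(\bar\Omega)$. Induction on $|S|$ gives
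$$y_S(t)=\int_{I^S}K_S(t;s)\prod_{j\in S}\chi_j(s_j)\,ds,\qquad\sup_t\int_{I^S}\|K_S(t;s)\|_\infty\,ds<\infty,$$
with the stated continuous dependence. The claim follows because the cost is a continuous quadratic function of $c(T)$. □

### B.2. Proof of Lemma 3.4

Let $R_j=(i\omega-d_j\Delta)^{-1}$ with Neumann conditions, and use $L^2$-norms. Testing the resolvent equation with the conjugate of its solution, and using $\|w\|_{\partial\Omega}^2\le C\|w\|_\Omega\|w\|_{H^1}$, we find
$$\|R_j(B\sigma)\|_\Omega\le C\varepsilon^{3/2}\|B\|,\qquad\|R_j(B\sigma)\|_{\Gamma_c}\le C\varepsilon\|B\|,\tag{B.1}$$
$$\|R_jf\|_\Omega\le\varepsilon^2\|f\|,\qquad\|R_jf\|_{\Gamma_c}\le C\varepsilon^{3/2}\|f\|.\tag{B.2}$$

On $W$, the state solves an autonomous equation with an analytic semigroup and a polynomial nonlinearity. Hence it is smooth in time with values in $C(\bar\Omega)^2$. Write the sources in (3.4) as $e^{i\omega t}B_j\sigma$, and define
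$$Y_j^0=R_j(B_j\sigma),\qquad Y_j^{n+1}=-R_j\big(\partial_tY_j^n+kc_2Y_1^n+kc_1Y_2^n\big).$$
These functions vanish for $t\notin\operatorname{supp}\chi$. Together with their time derivatives, they are $O(\varepsilon^{3/2+2n})$ in $\Omega$ and $O(\varepsilon^{1+2n})$ on $\Gamma_c$.

The sum $e^{i\omega t}\sum_{n\le m}Y^n$ solves (3.4) with residual $O(\varepsilon^{3/2+2m})$. By the energy estimate, it differs from $y$ by the same order in $C(W;L^2)\cap L^2(W;H^1)$. In particular, $y=O(\varepsilon^\infty)$ in $L^2$ after $\operatorname{supp}\chi$. Parabolic smoothing gives $\mathcal R=O(\varepsilon^\infty)$.

*Proof of (3.7).* For $B\in C_c^\infty(\Gamma_c)$, compare $R_1(B\sigma)$ with the layer
$$\varepsilon(\pm id_1)^{-1/2}B(x')\exp\big(-(\pm i/d_1)^{1/2}Z\big),$$
cut off in $x_3$. By (B.2), $\varepsilon^{-1}R_1(B\sigma)\to(\pm id_1)^{-1/2}B$ in $L^2(\Gamma_c)$. By (B.1) and density this holds for all $B\in L^2(\Gamma_c)$. We apply it with $B=\sqrt{d_1}\chi h$, and likewise for $h'$. The volume term of (3.5) is $O(\varepsilon^3)$, so dominated convergence in $t$ gives (3.7).

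*Proof of (3.6).* Here $B_1=0$ and $B_2=B=\chi\alpha$. Thus $Y_1^0=0$ and $Y_1^1=-kR_1(c_1Y_2^0)$. Up to $O(\varepsilon^7)$, only the products of $Y_1^1$ and $Y_2^0$ for opposite frequencies contribute to (3.5).

For fixed $t$, their contribution is a quadratic form in $B\in L^2(\Gamma_c)$ of norm $O(\varepsilon^5)$. It suffices to compute its limit for $B\in C_c^\infty(\Gamma_c)$. Let $w_1,w_2$ be the decaying solutions on $Z>0$ of
$$iw_2-d_2w_2''=0,\quad-d_2w_2'(0)=1,\qquad iw_1-d_1w_1''=w_2,\quad w_1'(0)=0 .$$
For $\omega>0$, (B.2) gives, with a cutoff in $x_3$,
$$Y_2^0=\varepsilon Bw_2(Z)+O(\varepsilon^{5/2}),\qquad Y_1^1=-k\varepsilon^3c_1(t,x',0)Bw_1(Z)+O(\varepsilon^{9/2})$$
in $L^2(\Omega)$. For $\omega<0$ the profiles are conjugated. The quadratic form divided by $\varepsilon^5$ therefore tends to
$$2k^2\operatorname{Re}\int_0^\infty w_2\bar w_1\,dZ\ \int_{\Gamma_c}\Lambda c_1B^2\,dx' .$$
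The equation for $w_1$ gives $\operatorname{Re}\int w_2\bar w_1\,dZ=d_1\|w_1'\|^2>0$. This proves (3.6) with $C_0=2\sqrt{d_1}\|w_1'\|^2$. □

### B.3. Proof of Lemma 3.5

Since $|\nabla'r|=1$ on $U$,
$$e^{-i\psi}(\partial_t-d_1\Delta)e^{i\psi}=d_1\varepsilon^{-2}\big(\kappa_1^2-\partial_Z^2+\mathcal P\big),\qquad\mathcal P=\varepsilon\xi E+\varepsilon^2(d_1^{-1}\partial_t-\Delta').$$
There is an analogous identity for $d_2$. By (F2) we may expand $c$ in powers of $x_3=\varepsilon Z$. We seek $e^{-i\psi}y$ as a power series in $\varepsilon$.

At each order we must solve equations $(\kappa_j^2-\partial_Z^2)w=F$ with a prescribed value of $w'(0)$. Each has a unique decaying solution. Inductively, this solution is a finite sum of terms $Z^me^{-\kappa_lZ}$ whose smooth coefficients are supported where those of $h$ are.

A sufficiently long truncation, cut off in $x_3$, satisfies the boundary condition and has a uniform residual of any prescribed order. Duhamel's formula and Gronwall's inequality bound its distance from $y$ by the same order. The leading term gives (3.10), and we also obtain $\mathcal R=O(\varepsilon^\infty)$.

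It remains to compute the trace. The operator $\mathcal P$ commutes with $\partial_Z$. Without the coupling term in (3.4), the trace of $\sqrt{d_1}e^{-i\psi}y_1$ is therefore the formal series
$$\varepsilon(\kappa_1^2+\mathcal P)^{-1/2}A=\varepsilon\Big(\frac1{\kappa_1}-\frac{\mathcal P}{2\kappa_1^3}+\frac{3\mathcal P^2}{8\kappa_1^5}\Big)A+O(\varepsilon^4).$$

The coupling first contributes at order $\varepsilon^3$. The decaying solution of $(\kappa_1^2-\partial_Z^2)w=F$ with $w'(0)=0$ has
$$w(0)=\kappa_1^{-1}\int_0^\infty e^{-\kappa_1Z}F\,dZ .$$
Inserting the leading terms (3.10) into $-k(c_2y_1+c_1y_2)$, we find the additional contribution
$$-\varepsilon^3kA\Big[\frac{c_2}{2d_1\kappa_1^3}+\frac{c_1}{d_2\kappa_1\kappa_2(\kappa_1+\kappa_2)}\Big].$$
The sum of the two contributions is (3.11). □

## Appendix C. Proof of Lemma 4.2

Let $\phi$ be a smooth cutoff that equals one near the support of the Neumann data $b$. Choose its support so close to $D$ that both domains coincide with $\Omega_0$ there. Green's formula in $\Omega$ gives
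$$\int_{\Omega_0}\big(\nabla f\cdot\nabla(\phi f)+\phi f\Delta f\big)dx=\int_Dbf\,dx'=\int_\Omega\big(|\nabla f|^2+f\Delta f\big)dx.$$
With $F=(1-\phi)f$, it remains to show that
$$\int_{\Omega_0}(\nabla f\cdot\nabla F+F\Delta f)\,dx=0 .\tag{C.1}$$

Cover $\partial\Omega$ by Lipschitz graph charts, and let $s_j$ be the height above the $j$th graph. Take a subordinate partition of unity $\vartheta_j$ near $\partial\Omega$. Let $\tau$ be a cutoff that equals one on $[0,1]$ and zero on $[2,\infty)$, and put
$$\zeta_\eta=1-\sum_j\vartheta_j\,\tau(s_j/\eta).$$
These bounded Lipschitz functions vanish near $\partial\Omega$ and tend to one in $\Omega$ as $\eta\to0$. We claim that
$$\int_\Omega|1-\phi|\,|\nabla f\cdot\nabla\zeta_\eta|\,dx\to0 .\tag{C.2}$$

The terms containing $\nabla\vartheta_j$ are integrals of $O(|\nabla f|)$ over shrinking strips. The other terms are bounded by constants times averages, over $s\in[\eta,2\eta]$, of the integrals of $|1-\phi|\,\vartheta_j|\nabla f\cdot\nabla s_j|$ over the graph translated by $s$. The vector $\nabla s_j$ is normal to the original graph. By (F4) and dominated convergence, these integrals tend to zero, since $(1-\phi)b=0$. This proves (C.2).

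Construct $\tilde\zeta_\eta$ in the same way. Since $\partial\Omega_0\subset\partial\Omega\cup\partial\tilde\Omega$, the restriction of $F\zeta_\eta\tilde\zeta_\eta$ to $\Omega_0$ has compact support. Integration by parts yields
$$\int_{\Omega_0}\zeta_\eta\tilde\zeta_\eta(\nabla f\cdot\nabla F+F\Delta f)\,dx=-\int_{\Omega_0}F\big(\tilde\zeta_\eta\nabla f\cdot\nabla\zeta_\eta+\zeta_\eta\nabla\tilde f\cdot\nabla\tilde\zeta_\eta\big)dx,$$
where we used $f=\tilde f$ in $\Omega_0$. Since $f$ is bounded, the right-hand side tends to zero by (C.2) and its analogue for $\tilde\Omega$. This gives (C.1). □
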